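\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemma}{Lemma}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}

\begin{document}
\title{\bf\Large Sequential Control of False Discovery and Nondiscovery Rates Under Arbitrary Dependence Without Logarithmic Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $K$ arbitrarily dependent data streams, the sequential Benjamini--Hochberg procedure of Bartroff and Song controls the false discovery rate (FDR) and false nondiscovery rate (FNR) at about $\log K$ times their nominal levels. We remove this factor, under the same marginal error conditions, by following a small random sample of streams to completion and using it to decide whether the others need more data. The resulting procedure controls both rates at their nominal levels for every $K$ and every dependence structure. Under weak dependence it has the same sample size and decision as the uncorrected procedure on all but $o(K)$ streams, and under independence on all but $O(K^{3/4})$. We also show that the nonrandomized sequential step-down procedure has error bounds free of $K$, and we find its exact worst case.
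\end{abstract}

\section{Introduction}\label{sec:intro}
When many hypotheses are tested on data that accumulate over time, the statistician can control both the FDR of \citet{BH95} and its type~II counterpart, the FNR, by choosing when to stop each data stream. The joint distribution of the streams is rarely known, so guarantees that use only marginal distributions are of particular value. The basic result of this kind is Theorem~3.1 of \citet{BS20}. It says that their sequential Benjamini--Hochberg procedure (SBH), run on $K$ streams at nominal levels $\alpha$ and $\beta$, satisfies
\begin{equation}\label{old}
\FDR\le\Delta\frac{K_0}{K}\alpha,\qquad \FNR\le\Delta\frac{K_1}{K}\beta,\qquad\text{where }\Delta=\sum_{s=1}^K\frac1s,
\end{equation}
under arbitrary dependence. Here $K_0$ and $K_1$ are the unknown numbers of true and false null hypotheses. To guarantee levels $\alpha$ and $\beta$ from \eqref{old}, one runs SBH at $\alpha/\Delta$ and $\beta/\Delta$.

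To our knowledge, later work either keeps the logarithm or adds assumptions. The closest result is that of \citet{HB24}, who extend an argument of \citet{GR08} to obtain a smaller constant for a sequential step-down procedure. With Benjamini--Hochberg step values their constant still has order $\log K$. The optimality theory of \citet{HB21} and \citet{LS26} concerns independent streams. No inflation is needed for statistics that are e-processes in a filtration common to all the streams \citep{XWR21,WDR25}, but this restricts both the statistics and their dependence. For running maxima of e-processes, \citet{TGH26} show that the correction to Simes' test has order $\log\log K$ in a common filtration and is exactly $\Delta$ otherwise. Refinements of the fixed sample procedure of \citet{BY01} by randomization or closure \citep{XR23,R26} also start from the harmonic correction.

Our goal is to remove $\Delta$ with no assumption on dependence and at asymptotically no cost. The known sharpness results for $\Delta$ concern a given collection of $p$-values, whereas a sequential procedure can collect more evidence on a few streams. In Section~\ref{sec:main} we use this freedom to define the \emph{Audited Sequential BH Procedure}. It has $\FDR\le\alpha$ and $\FNR\le\beta$ under arbitrary dependence (Theorem~\ref{thm:main}), and under weak dependence it nearly coincides with the uncorrected SBH (Theorem~\ref{thm:agree}). Section~\ref{sec:down} treats applications where randomizing or pausing a stream is not possible. There we bound the FDR of the step-down procedure by $2\alpha+\beta-\alpha^2/(1-\beta)$ for all $K$ and show that this is sharp. We also show that the independence part of Bartroff and Song's theorem is false as stated, and that its conclusion holds for the step-down procedure under independence or positive dependence. In Section~\ref{sec:imp} we prove that, for likelihood ratio statistics and any dependence, the audited procedure takes $O(K)$ observations on average, while the corrected SBH takes at least order $K\log\log K$.

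Several ingredients come from elsewhere. Validating a random sample of discoveries was proposed by \citet{LTR12}, calibrating a selection rule on labeled units is the idea of conformal selection \citep{JC23}, and \citet{X25} query expensive test statistics at random (their $p$-value procedure retains $\Delta$ under arbitrary dependence). Our supermartingale is that of \citet{STS04}, \citet{BC15} and \citet{LF18}. Here the labels are themselves the outcomes of dependent, fallible tests, and a single audit has to certify two error rates that interact through the stopping boundaries.

\section{Motivating Example: Surveillance at Many Sites}\label{sec:ex}
Suppose that stored specimens from $K$ sites are assayed one at a time to test whether the rate of some condition is elevated at each site. Results within a site may be modeled as independent Bernoulli trials. Between sites there may be lagged dependence, so that the $n$th result at one site carries information about the $(n+1)$st at another. Each likelihood ratio is then a null martingale in its own filtration, but need not be one in the joint filtration \citep{WDR25}. The bound \eqref{old} does apply, but with $K=10{,}000$ it requires dividing both levels by $\Delta\approx9.8$. Since the specimens are stored, work on a site can be paused and later resumed. The procedure below exploits this.

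\section{Control of FDR and FNR}\label{sec:main}
\subsection{General Notation and Setup}
Let $[K]=\{1,\ldots,K\}$, $K\ge2$. Stream $k\in[K]$ has parameter $\theta^{(k)}$, disjoint null and alternative hypotheses $H^{(k)}$ and $G^{(k)}$, and a statistic $\Lambda_n^{(k)}$ computed from its first $n$ observations. Let $\mN_0=\{k:\theta^{(k)}\in H^{(k)}\}$ and $\mN_1=\{k:\theta^{(k)}\in G^{(k)}\}$ index the true and false nulls, and put $K_i=|\mN_i|$. Unless stated otherwise, every null is true or false, so $K_0+K_1=K$. If $R$ nulls are rejected, of which $V$ are true, and $S$ are accepted, of which $U$ are false, then
$$\FDR=E\left(\frac{V}{R\vee1}\right),\qquad \FNR=E\left(\frac{U}{S\vee1}\right).$$

Each stream has critical values $A_1\le\cdots\le A_K<B_K\le\cdots\le B_1$, whose dependence on $k$ we suppress. Let $\tau_k$ be the first time that $\Lambda_n^{(k)}\notin(A_1,B_1)$. We assume that the component tests terminate, that is, $\tau_k<\infty$ a.s. With $\min\emptyset=\infty$, define
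\begin{align*}
p_k&=\min\{s:\Lambda_n^{(k)}\ge B_s\text{ for some }n\le\tau_k\},\\
q_k&=\min\{s:\Lambda_n^{(k)}\le A_s\text{ for some }n\le\tau_k\}.
\end{align*}
In this notation the marginal conditions of \citet{BS20} are that, for all $s\in[K]$,
\begin{align}
P(p_k\le s)&\le s\alpha/K\quad\text{for }k\in\mN_0,\label{I}\\
P(q_k\le s)&\le s\beta/K\quad\text{for }k\in\mN_1.\label{II}
\end{align}
The sets $\mZ_1=\{k:p_k=1\}$ and $\mZ_0=\{k:q_k=1\}$ partition $[K]$ according to whether the statistic leaves $(A_1,B_1)$ from the top or the bottom.

SBH can be described as follows. At time $n$, suppose that $r$ nulls have been rejected and $a$ accepted. It rejects the largest set of active (undecided) streams whose statistics are all at least $B_{r+m}$, where $m$ is the size of that set. Likewise it accepts the largest set, of size $m'$ say, whose statistics are all at most $A_{a+m'}$. The remaining streams are sampled again. Thus stream $k$ stops at a time $\nu_k\le\tau_k$. If $R^*$ and $S^*$ are the final numbers of rejections and acceptances of SBH, then
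\begin{equation}\label{sbh}
\Lambda^{(k)}_{\nu_k}\ge B_{R^*}\text{ for rejected }k,\qquad \Lambda^{(k)}_{\nu_k}\le A_{S^*}\text{ for accepted }k.
\end{equation}

\subsection{The Audited Sequential BH Procedure}
Fix $\rho\in(0,1)$ and let $\xi_1,\ldots,\xi_K$ be i.i.d.\ Bernoulli$(\rho)$ variables, independent of the data. Call stream $k$ \emph{audited} if $\xi_k=1$, and write $\xi(C)=\sum_{k\in C}\xi_k$. Put
$$\mV(s)=\{k\in\mZ_0:p_k\le s\},\qquad \mU(t)=\{k\in\mZ_1:q_k\le t\}.$$
These are the streams that reach an inner boundary but eventually exit on the opposite side. The procedure has four steps.

\begin{enumerate}
\item Run SBH at levels $\alpha,\beta$, pausing stream $k$ at position $\nu_k$. Its decisions are provisional. Throughout, $\mR^\circ$ and $\mA^\circ$ denote the current sets of provisional rejections and acceptances.

\item Observe each audited stream up to $\tau_k$, without changing its position or provisional decision. Let $m_i=\xi(\mZ_i)$ and
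$$\hat\alpha=\Big(\alpha-\frac\beta K\Big)^+\frac{m_1}{1+m_1},\qquad \hat\beta=\Big(\beta-\frac\alpha K\Big)^+\frac{m_0}{1+m_0}.$$

\item Set $s=t=K$ and declare the rejection side and the acceptance side \emph{open}. Repeat the following stage until both are closed. Let $\mV=\mV(s)$ if the acceptance side is open, and $\mV=\mR^\circ\cap\mZ_0$ otherwise. Let $\mU=\mU(t)$ if the rejection side is open, and $\mU=\mA^\circ\cap\mZ_1$ otherwise. Then carry out the first of these actions that applies.
\begin{enumerate}
\item If the rejection side is open, and either $s=1$ or $1+\xi(\mV)\le\rho\hat\alpha|\mR^\circ|$, close it.
\item If the acceptance side is open, and either $t=1$ or $1+\xi(\mU)\le\rho\hat\beta|\mA^\circ|$, close it.
\item Lower $s$ by one if the rejection side is open, and $t$ by one if the acceptance side is open. \emph{Resume} every stream with $\Lambda^{(k)}_{\nu_k}\in(A_t,B_s)$, increasing $\nu_k$ until the statistic leaves this interval. Reassign it to $\mR^\circ$ if it leaves from the top and to $\mA^\circ$ otherwise.
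\end{enumerate}

\item Reject the audited nulls in $\mZ_1$ and accept those in $\mZ_0$. For all other streams, the provisional decision becomes final.
\end{enumerate}

In words, the audit estimates how many provisional decisions would be reversed by further sampling, and the boundaries are widened until these estimates are small enough. We record three properties before stating the main result.

\begin{enumerate}[(A)]
\item The counts $m_i$, $\xi(\mV)$ and $\xi(\mU)$ involve only audited streams, so they are observable. An audited stream is resumed by replaying its recorded observations. There are at most $K+1$ stages, and always $\nu_k\le\tau_k$.
\item At the start of every stage, streams in $\mR^\circ$ are at or above $B_s$ and streams in $\mA^\circ$ are at or below $A_t$. Hence $\mR^\circ\cap\mZ_0\subseteq\mV\subseteq\mV(s)$, and similarly for $\mU$.
\item Once a side is closed its boundary is fixed, so streams on that side are never resumed. It can gain streams from the other side but cannot lose any.
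\end{enumerate}

All theorems are proved in the Appendix.

\begin{theorem}\label{thm:main}
Fix $\alpha,\beta,\rho\in(0,1)$ and suppose that \eqref{I}--\eqref{II} hold. For every $K$ and every dependence between the data streams, the Audited Sequential BH Procedure satisfies
$$\FDR\le\alpha\qquad\text{and}\qquad\FNR\le\beta.$$
If some parameters lie in neither $H^{(k)}$ nor $G^{(k)}$, it still satisfies $\FDR\le2\alpha$ and $\FNR\le2\beta$.
\end{theorem}

Error control alone could be had by running every stream to $\tau_k$, which is the sequential Bonferroni procedure. The next theorem shows that the audited procedure instead behaves like the uncorrected SBH. We measure dependence by the expectation of
$$D=\max_{s\in[K]}\max\Big\{0,\ |\{k\in\mN_0:p_k\le s\}|-\frac{s\alpha K_0}{K},\ |\{k\in\mN_1:q_k\le s\}|-\frac{s\beta K_1}{K}\Big\}.$$
The condition $ED=o(K)$ is a one-sided form of the weak dependence of \citet{STS04}. Let $Q$ be the number of streams that are audited or resumed. Every other stream has exactly the same sample size and decision as under SBH at levels $\alpha,\beta$.

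\begin{theorem}\label{thm:agree}
Suppose that \eqref{I}--\eqref{II} hold and take $\rho=K^{-1/4}$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that
$$EQ\le C\big(K^{3/4}+\sqrt{K\,ED}\,\big).$$
In particular $EQ=o(K)$ whenever $ED=o(K)$. If the streams can be divided into $L$ classes, each consisting of mutually independent streams, then $ED\le\sqrt{\pi LK}$ and so $EQ=O(L^{1/4}K^{3/4})$.
\end{theorem}

These bounds are uniform in the number of false nulls. The last statement covers independence ($L=1$) and independent blocks of at most $L$ arbitrarily dependent streams.

\section{A Step-Down Procedure Without Auditing}\label{sec:down}
The sequential step-down procedure \citep{B18,HB24} needs no randomization and never resumes a stream. At time $n$, as long as some active statistic is at least $B_{r+1}$, it rejects that null and increases the rejection count $r$ by one. Then, as long as some active statistic is at most $A_{a+1}$, it accepts that null and increases the acceptance count $a$ by one.

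The FDR bound of \citet{HB24} uses only \eqref{I}, and its logarithm comes from outcomes on which far fewer than $K_1$ nulls are rejected. Condition \eqref{II} makes such outcomes rare, so using both conditions together removes the logarithm. For $\alpha+\beta<1$ let
$$\Psi(\alpha,\beta)=2\alpha+\beta-\frac{\alpha^2}{1-\beta}.$$

We also use a sequential form of positive regression dependence. Let $\Lambda^{(-k)}$ be the collection of sample paths of all statistics except the $k$th. Say that the \emph{true nulls are positively dependent} if $P(\Lambda^{(-k)}\in\mathcal C\mid p_k\le s)$ is nonincreasing in $s$, where defined, for each $k\in\mN_0$ and each measurable increasing set $\mathcal C$. For the false nulls use $\mN_1$, $q_k$ and decreasing sets. Independent streams satisfy both conditions.

\begin{theorem}\label{thm:down}
Suppose that $\alpha+\beta<1$ and that \eqref{I}--\eqref{II} hold. The step-down procedure has the following properties.
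\begin{enumerate}[(i)]
\item Under arbitrary dependence,
$$\FDR\le\min\{\Psi(\alpha,\beta),\,\Delta K_0\alpha/K\},\quad \FNR\le\min\{\Psi(\beta,\alpha),\,\Delta K_1\beta/K\}.$$
\item The suprema of $\FDR$ and $\FNR$, over all $K$ and all models satisfying \eqref{I}--\eqref{II}, are exactly $\Psi(\alpha,\beta)$ and $\Psi(\beta,\alpha)$.
\item If the true nulls are positively dependent then $\FDR\le K_0\alpha/K$. If the false nulls are positively dependent then $\FNR\le K_1\beta/K$.
\end{enumerate}
\end{theorem}

For example, when $\alpha=\beta$ the inflation factor is less than $3$ for every $K$.

The bounds in (iii) are asserted for SBH under independence in \citet[Theorem~3.1]{BS20}, but they can fail there. Take $B_s=-A_s=K-s+1$ and $K$ independent streams, of which $K-1$ are true nulls. Let the statistic of each true null follow the path
$$(B_2,A_1),\qquad(0,0,B_1),\qquad\text{or}\qquad(A_1)$$
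with probabilities $\alpha/K$, $\alpha/K$ and $1-2\alpha/K$. Let that of the false null follow $(B_2,A_{K-1},B_1)$ with probability $(K-1)\beta/K$, and $(B_2,B_1)$ otherwise. Then \eqref{I}--\eqref{II} hold.

SBH rejects any true null that follows one of the first two paths, and then $V/R\ge1/2$. Suppose that one true null follows the second path, all the others follow the third, and the false null visits $A_{K-1}$. Then the false null is accepted at time $2$ and $V/R=1$. Hence SBH has
$$\FDR\ge\frac12\Big[1-\Big(1-\frac{2\alpha}K\Big)^{K-1}\Big]+\frac{\alpha\beta}2\Big(\frac{K-1}K\Big)^2\Big(1-\frac{2\alpha}K\Big)^{K-2}.$$
For $K=2$ this is $\alpha/2+\alpha\beta/8>K_0\alpha/K$. For $\alpha=.05$ and $\beta=.2$ it tends to $.0521\ldots>\alpha$ as $K\to\infty$. The published proof treats a stream's boundary crossing as independent of the number of other rejections, but the time of the crossing affects that number. The bound \eqref{old} is not affected.

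\section{Implementation: Simple Hypotheses}\label{sec:imp}
Suppose that each stream consists of i.i.d.\ observations, with density $h$ under the null and $g\ne h$ under the alternative, and that $\log(g/h)$ has finite variance under both. Let $\Lambda_n^{(k)}$ be the log-likelihood ratio and take
\begin{equation}\label{crit}
A_s=-\log\frac K{s\beta},\qquad B_s=\log\frac K{s\alpha}.
\end{equation}
The maximal inequality for nonnegative martingales gives \eqref{I}--\eqref{II}. Observations in different streams, at the same or different times, may be dependent in any way. Let $N$, $N^*$ and $N^\Delta$ be the total sample sizes of the audited procedure with $\rho=K^{-1/4}$, of SBH at levels $\alpha,\beta$, and of SBH at levels $\alpha/\Delta,\beta/\Delta$.

\begin{theorem}\label{thm:size}
There are constants $c,C>0$, depending only on $\alpha,\beta,g,h$, such that under arbitrary dependence
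$$EN\le CK\qquad\text{and}\qquad EN^\Delta\ge cK\log\log K.$$
If $ED=o(K)$ as $K\to\infty$, then $EN/EN^*\to1$.
\end{theorem}

The proof of the lower bound applies equally to the step-down procedure when the levels in \eqref{crit} are divided by the constant of \citet{HB24}.

\section{Discussion}
The factor $\Delta$ is not a necessary price of unknown dependence in sequential testing. The audit has costs of its own, however. It is randomized, it requires that streams can be resumed, and it does not retain the factors $K_0/K$ and $K_1/K$. Our efficiency results concern total sample size, not elapsed time, and they are informative for large $K$. When $\rho\alpha K$ and $\rho\beta K$ are below $1$, the procedure reduces to sequential Bonferroni testing and Theorem~\ref{thm:down} is the more useful result. We have not studied moderate $K$ by simulation, and we do not claim that the exponent $3/4$ is optimal.

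The proof of Theorem~\ref{thm:main} uses \eqref{I}--\eqref{II} only at $s=1$. Only the two outermost critical values therefore need to be exact, and the inner ones may be approximated without endangering error control.

\section*{Appendix: Proofs}
The procedures are symmetric in rejection and acceptance, apart from the order of Steps 3(a) and 3(b), which no argument uses. We therefore prove only the FDR statements. We repeatedly use the identity, for $X\sim\mathrm{Binomial}(n,\rho)$,
\begin{equation}\label{binom}
E\Big(\frac{1+n}{1+X}\Big)=\frac{1-(1-\rho)^{n+1}}\rho\le\frac1\rho.
\end{equation}
The following lemma is known in essence \citep{BC15,LF18}.

\begin{lemma}
Let $C_0\supseteq C_1\supseteq\cdots$ be subsets of $[K]$, where $C_0$ is nonrandom and $C_{j+1}$ is measurable with respect to $\mathcal F_j=\sigma(\xi(C_0),\ldots,\xi(C_j))$. For every bounded stopping time $J$ of this filtration, $E[|C_J|/(1+\xi(C_J))]\le1/\rho$.
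\end{lemma}
\begin{proof}
Permuting the $\xi_k$ within $C_j$ does not change the history up to $j$. So, given $\mathcal F_j$, the audited part of $C_j$ is a uniformly random subset of size $\xi(C_j)$. Consider $Y(C)=(1+|C|)/(1+\xi(C))$ for such a set, with $|C|=n$ and $\xi(C)=x$. After deleting a specified element, the expected value of $Y$ is $n$ if $x=0$, and otherwise it is
$$n\Big(\frac xn\cdot\frac1x+\frac{n-x}n\cdot\frac1{1+x}\Big)=\frac{1+n}{1+x}.$$
Deleting elements one at a time shows that $Y(C_j)$ is a supermartingale. Now apply optional stopping and \eqref{binom}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
Let $\mG$ be the $\sigma$-field generated by all the data streams and by the $\xi_k$ with $k\in\mZ_1$. Given $\mG$, the level $\hat\alpha$ is fixed and the $\xi_k$ with $k\in\mZ_0$ are i.i.d.\ Bernoulli$(\rho)$, whatever the dependence in the data. Let $\mR$ be the final rejection set and put $\zeta=|\mR\cap\mZ_0|/(R\vee1)$. We first show that
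\begin{equation}\label{zeta}
E(\zeta\mid\mG)\le\hat\alpha.
\end{equation}

Let $J$ be the stage at which the rejection side closes. Put $C_0=\mZ_0$, let $C_j$ be the set $\mV$ of stage $j$ for $1\le j\le J$, and put $C_j=C_J$ afterwards. These sets decrease. Indeed, while both sides are open $\mV=\mV(s)$ and $s$ decreases. When the acceptance side closes, $\mV$ becomes the subset $\mR^\circ\cap\mZ_0$ by (B), and from then on $\mR^\circ$ can only shrink by (C). Given $\mG$, the action at stage $j\le J$ and the resulting state are functions of $\xi(C_0),\ldots,\xi(C_j)$, because $\hat\beta$ is a function of $\xi(C_0)$ and $\mU\subseteq\mZ_1$. The Lemma therefore applies conditionally on $\mG$.

After stage $J$ the set $\mR^\circ$ can only grow, and its intersection with $\mZ_0$ stays inside $C_J$. For if the acceptance side was already closed then nothing changes, and otherwise $C_J=\mV(s)$ with $s$ now fixed, and (B) applies. Step~4 only removes members of $\mZ_0$ from the rejection set and adds members of $\mZ_1$, which cannot increase the proportion belonging to $\mZ_0$. If the side closed with $s>1$, the inequality in Step~3(a) thus gives
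$$\zeta\le\frac{|C_J|}{|\mR^\circ|\text{ at stage }J}\le\rho\hat\alpha\,\frac{|C_J|}{1+\xi(C_J)}.$$
If it closed with $s=1$, then $C_J=\emptyset$ and $\zeta=0$. The Lemma now yields \eqref{zeta}.

It remains to account for true nulls in $\mZ_1$. Let
$$M=|\mN_0\cap\mZ_1|,\qquad m'=\xi(\mZ_1\setminus\mN_0),\qquad f=\frac M{M+m'},$$
with $0/0=0$. These are $\mG$-measurable. The set $\mR\cap\mZ_1$ contains at most $M$ true nulls and, by Step~4, at least $m'$ other streams. Hence $V/(R\vee1)\le\zeta+(1-\zeta)f=f+(1-f)\zeta$, and \eqref{zeta} gives
\begin{equation}\label{split}
\FDR\le E[f+(1-f)\hat\alpha].
\end{equation}
By \eqref{I}, $Ef\le EM\le\alpha$. This proves $\FDR\le2\alpha$ without using $K_0+K_1=K$. It also proves $\FDR\le\alpha$ when $\alpha\le\beta/K$, since then $\hat\alpha=0$.

Now let $K_0+K_1=K$ and $\alpha>\beta/K$. Put $m=\xi(\mN_1)$ and $d=m-m'=\xi(\mN_1\cap\mZ_0)$. Since $m_1\le M+m'$,
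$$(1-f)\frac{m_1}{1+m_1}\le\frac{m'}{1+M+m'}\le\frac m{1+m}.$$
Also $f\le(M+d)/(1+m)$. This is trivial if $M=0$, and otherwise it follows from $f\le(M+d)/(M+m'+d)$. The variable $m$ depends only on $\xi=(\xi_1,\ldots,\xi_K)$, which is independent of the data. So \eqref{I}--\eqref{II} give $E(M\mid\xi)\le\alpha$ and $E(d\mid\xi)\le m\beta/K$. Substituting in \eqref{split},
$$\FDR\le E\left[\frac{\alpha+m\beta/K+(\alpha-\beta/K)m}{1+m}\right]=\alpha.$$
\qed

\subsection*{Proof of Theorem~\ref{thm:agree}}
The expected number of audited streams is $K^{3/4}$. To count the resumed streams, define the events
$$F=\{1+\xi(\mV(R^*))>\rho\hat\alpha R^*\},\qquad F'=\{1+\xi(\mU(S^*))>\rho\hat\beta S^*\}.$$
We claim that at most $2(R^*1_F+S^*1_{F'})$ streams are resumed. By symmetry consider an outcome with $S^*\ge R^*$. On $F'$ the claim holds because $K\le2S^*$. Suppose that $F'$ fails. By \eqref{sbh}, nothing is resumed while $s=t\ge S^*$. If $s=t=S^*$ is reached with both sides open, the condition in Step~3(b) holds. So one side closes before any stream is resumed. If it is the rejection side, then at the next stage $\mU\subseteq\mU(S^*)$ by \eqref{sbh}, and the acceptance side closes too. If it is the acceptance side, then only the $R^*$ rejected streams can ever be resumed, and by the same argument none is unless $F$ occurs. This proves the claim.

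By symmetry it suffices to bound $E(R^*1_F)$. Below, $C$ may change from line to line. A member of $\mV(s)$ is either a true null with $p_k\le s$ or a false null with $q_k=1$. Thus
\begin{equation}\label{Vs}
|\mV(s)|\le s\alpha K_0/K+2D+1,\qquad E|\mV(s)|\le s\alpha+1.
\end{equation}
Every stream rejected by SBH has $p_k\le R^*$. Hence $R^*\le K_1+\alpha R^*+D$ and $R^*\le|\mZ_1|+|\mV(R^*)|$, which give
\begin{equation}\label{Rstar}
(1-\alpha)R^*\le\min\{K_1+D,\ |\mZ_1|+2D+1\}.
\end{equation}
Let $W=\big|\xi(\mV(R^*))/\rho-|\mV(R^*)|\big|$. Since $\hat\alpha\ge\alpha-1/K-1/(1+m_1)$, the definition of $F$ and \eqref{Vs} imply
$$\alpha\frac{K_1}KR^*1_F\le2+2D+\frac1\rho+\frac{R^*}{1+m_1}+W.$$
Condition on the data. By \eqref{binom} and \eqref{Rstar}, the mean of $R^*/(1+m_1)$ is at most $C(1/\rho+D+1)$. By the binomial variance formula, the mean of $W$ is at most $(|\mV(R^*)|/\rho)^{1/2}\le C\{(K_1+D+1)/\rho\}^{1/2}$. With $\delta=ED+1$, Jensen's inequality and $\sqrt{\delta/\rho}\le\delta+1/\rho$ give
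\begin{equation}\label{RF}
K_1E(R^*1_F)\le CK\big(\delta+1/\rho+\sqrt{K_1/\rho}\,\big).
\end{equation}
Put $\kappa=K^{3/4}+\sqrt{K\delta}$. If $K_1\le\kappa$, then \eqref{Rstar} and $D\le K$ give $ER^*\le C\kappa$. If $K_1>\kappa$, then \eqref{RF} gives
$$E(R^*1_F)\le C\big(K\delta/\kappa+K^{5/4}/\kappa+K^{9/8}/\sqrt\kappa\,\big)\le C\kappa.$$
This proves the bound on $EQ$.

For the last statement, consider the $n\ge1$ true nulls in one class. By the quantile transform, their $p_k$ can be constructed from i.i.d.\ uniform variables $u_k$ so that $p_k\le s$ implies $u_k\le s\alpha/K$. The empirical distribution function $F_n$ of the $u_k$ satisfies $P(\sup_u|F_n(u)-u|>x)\le2e^{-2nx^2}$ \citep{M90}. Integrating, this group contributes at most $\sqrt{\pi n/2}$ to $ED$. The same holds for the false nulls in a class. There are at most $2L$ groups, of total size $K$, so the Cauchy--Schwarz inequality gives $ED\le\sqrt{\pi LK}$. \qed

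\subsection*{Proof of Theorem~\ref{thm:down}}
(i) A rejected stream has $p_k\le R$, and \eqref{I} implies $E(1/p_k)\le\Delta\alpha/K$ for $k\in\mN_0$. This gives the familiar bound $\Delta K_0\alpha/K$. If $K_1=0$, any rejection requires some $p_k=1$, so $\FDR\le\alpha\le\Psi(\alpha,\beta)$.

Let $K_1\ge1$. Let $T$ be the number of false nulls rejected, and put $v=V/K_1$, $w=T/K_1$ and $\mu=Ew$. An accepted stream has $q_k\le K$, so \eqref{II} gives $\mu\ge1-\beta>\alpha$. The first $j$ rejections of true nulls occur among the first $K_1+j$ rejections, so these streams have $p_k\le K_1+j$. Hence $E\min(V,j)\le\alpha(K_1+j)$ for integers $0\le j\le K_0$. This extends to all real $j\ge0$ by linear interpolation and $V\le K_0$. As $w\le1$,
$$E[w\min(v,x)]\le\min\{\mu x,\ \alpha(1+x)\},\qquad x\ge0.$$
Now use $v/(1+v)=\int_0^\infty2\min(v,x)(1+x)^{-3}dx$ and split the integral at $x_0=\alpha/(\mu-\alpha)$:
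$$E\Big(\frac{wv}{1+v}\Big)\le\int_0^{x_0}\frac{2\mu x\,dx}{(1+x)^3}+\int_{x_0}^\infty\frac{2\alpha\,dx}{(1+x)^2}=2\alpha-\frac{\alpha^2}\mu.$$
Finally, $V/(R\vee1)\le1-w/(1+v)=1-w+wv/(1+v)$. Thus $\FDR\le1-\mu+2\alpha-\alpha^2/\mu$. This is decreasing in $\mu>\alpha$, so it is at most $\Psi(\alpha,\beta)$.

(ii) Fix $\alpha'\in(0,\alpha)$, $\beta'\in(0,\beta)$ and integers $J\ge\beta'/\alpha'$, $b\ge3$. Put $K_1=b^{2J+2}$ and $\eta=1-\alpha'-\beta'$. Draw
$$(T,V)=\begin{cases}(b^{2i},\,b^{2i+1})&\text{with probability }\beta'/J\text{ for each }i\in[J],\\ (K_1,\,bK_1)&\text{with probability }\alpha',\\ (K_1,\,\lfloor\alpha'(1-2/b)K_1/\eta\rfloor)&\text{with probability }\eta.\end{cases}$$
The largest possible value $\bar V$ of $V$ does not depend on $K$. Take $K$ so large that $K_0\alpha/K\ge\alpha'$ and $t:=K_0-\bar V\ge K\beta'/\beta$, and let $B_s=-A_s=K-s+1$. At time $1$, place $T$ uniformly chosen false nulls at $B_1$ and the others at $A_t$. Place $V$ uniformly chosen true nulls at $B_{T+1},\ldots,B_{T+V}$ in random order, and the others at $A_1$. At time $2$, place all true nulls at $A_1$ and all false nulls at $B_1$. The procedure ends at time $1$, rejecting exactly the $T+V$ chosen streams.

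A false null has $q_k=t$ with probability at most $\beta'\le t\beta/K$, and $q_k=\infty$ otherwise. So \eqref{II} holds. The intervals $(b^{2i},b^{2i}+b^{2i+1}]$ are disjoint and lie below $2K_1/b$, and $\beta'/J\le\alpha'$. Adding the contributions of the three cases, the expected number of true nulls with $p_k\le s$ is at most
$$\alpha'\min(s,2K_1/b)+\alpha'(s-K_1)^++\alpha'(1-2/b)K_1\,1\{s>K_1\}\le\alpha's.$$
By exchangeability of the true nulls, \eqref{I} holds. As $b\to\infty$, the FDR tends to $\beta'+\alpha'+\eta\alpha'/(1-\beta')=\Psi(\alpha',\beta')$. Now let $\alpha'\uparrow\alpha$ and $\beta'\uparrow\beta$.

(iii) We begin with a comparison. Run the procedure on two collections of paths $\lambda'\le\lambda$, and let $\mR'_n,\mA'_n$ and $\mR_n,\mA_n$ be the sets rejected and accepted by time $n$. Then $\mR_n'\subseteq\mR_n$ and $\mA_n\subseteq\mA_n'$. To see this, assume it for $n-1$, and suppose that $i$ is the first stream rejected at time $n$ in the primed run that is not in $\mR_n$. The $r$ streams rejected before it all lie in $\mR_n$, so $\lambda_n^{(i)}\ge B_{r+1}\ge B_{|\mR_n|+1}$. Also $i\notin\mA'_{n-1}\supseteq\mA_{n-1}$. The unprimed run would therefore have rejected $i$, a contradiction. Acceptances are handled in the same way. Taking $\lambda'=\lambda$ shows that the order of decisions within a time step is immaterial.

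Fix $k\in\mN_0$ and $c\in(A_K,B_K)$. Let $Y-1$ be the total number of rejections when the $k$th path is replaced by the constant $c$. By the comparison, $Y\in[K]$ is an increasing function of $\Lambda^{(-k)}$. Suppose that the actual run rejects $k$. All its earlier decisions are also made in the modified run, so $p_k\le Y$. Replacing the $k$th path by its maximum with $c$ does not alter the actual run, so the comparison also gives $R\ge Y$.

We conclude by the usual telescoping argument \citep{BY01,BR08}. Summing over those $s\in[K]$ with $P(p_k\le s)>0$, the contribution of $k$ to the FDR is at most
$$E\Big(\frac{1\{p_k\le Y\}}Y\Big)\le\frac\alpha K\sum_s\big[P(Y\ge s\mid p_k\le s)-P(Y\ge s+1\mid p_k\le s)\big]\le\frac\alpha K,$$
since $P(Y\ge s+1\mid p_k\le s)\ge P(Y\ge s+1\mid p_k\le s+1)$ for $s<K$. \qed

\subsection*{Proof of Theorem~\ref{thm:size}}
Let $I>0$ be the smaller of the two Kullback--Leibler numbers of $g$ and $h$, and put $\gamma=\min(\alpha,\beta)$. Let $\sigma_k=1$ for false nulls and $\sigma_k=-1$ for true nulls, and define $\Gamma_k=\sup_{n\ge0}(nI/2-\sigma_k\Lambda_n^{(k)})$. The maximum of a random walk with negative drift and finite variance has finite mean \citep{KW56}. So each $\Gamma_k$ has one of two fixed integrable distributions. On every outcome,
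\begin{equation}\label{path}
|\Lambda_n^{(k)}|\le x\quad\text{implies}\quad n\le2(\Gamma_k+x)/I.
\end{equation}

First we bound $N^*$. Let $j_n=\lceil Ke^{-nI/4}\rceil$. After the decisions of SBH at time $n$, fewer than $j_n$ active statistics are at least $B_{j_n}$, since otherwise the rejected set was not the largest possible. Likewise fewer than $j_n$ are at most $A_{j_n}$. Every other active stream has $|\Lambda_n^{(k)}|\le\log(1/\gamma)+nI/4$, and hence $n\le4\{\Gamma_k+\log(1/\gamma)\}/I$ by \eqref{path}. Summing the number of active streams over $n$,
$$N^*\le K+2K\sum_{n\ge1}e^{-nI/4}+\frac4I\sum_k\{\Gamma_k+\log(1/\gamma)\},$$
so $EN^*\le CK$.

By \eqref{path}, $E\tau_k\le C\log K$. The audit therefore takes at most $CK^{3/4}\log K$ observations on average. The same bound disposes of $K<2/\gamma$, so assume $K\ge2/\gamma$.

Next consider the resumed streams. Call $\min(s,t)$ the level; it is the boundary index of each open side. Let $O_\ell$ be the number of streams on open sides just before the level is lowered from $\ell$ to $\ell-1$, with $O_\ell=0$ if this never happens. If the rejection side is open at that moment, the condition in Step~3(a) has failed. When $m_1\ge1$ we have $\hat\alpha\ge\alpha/4$, and when $m_1=0$ we use $|\mR^\circ|\le|\mZ_1|+|\mV(\ell)|$. In both cases (B) gives
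$$|\mR^\circ|\le\frac{4\{1+\xi(\mV(\ell))\}}{\rho\alpha}+\frac{|\mZ_1|}{1+m_1}+|\mV(\ell)|.$$
With the analogous bound for $\mA^\circ$, \eqref{binom} and \eqref{Vs} yield $EO_\ell\le C(\ell+1/\rho)$.

If stream $k$ is last resumed at level $\ell_k$, then \eqref{path} at time $\nu_k-1$ gives $\nu_k\le C\{1+\Gamma_k+\log(K/\ell_k)\}$. By (C), at most $\min(O_\ell,Q)$ resumed streams have $\ell_k<\ell$. Put $\varepsilon=EQ/K\in[K^{-1/4},1]$. Splitting the following sum at $\ell=\varepsilon K$,
$$E\sum_{k\text{ resumed}}\log\frac K{\ell_k}\le\sum_{\ell=2}^K\frac{\min(EO_\ell,\varepsilon K)}{\ell-1}\le C\Big\{K^{1/4}\log K+\varepsilon K\log\frac e\varepsilon\Big\}.$$
Also $E\sum_{k\text{ resumed}}\Gamma_k\le\sqrt\varepsilon K+\sum_kE(\Gamma_k-\varepsilon^{-1/2})^+$. Together these give
$$0\le EN-EN^*\le CK^{3/4}\log K+K\omega(\varepsilon),$$
where $\omega$ does not depend on $K$, is bounded on $(0,1]$, and tends to $0$ as $\varepsilon\to0$. Hence $EN\le CK$. If $ED=o(K)$, then $\varepsilon\to0$ by Theorem~\ref{thm:agree}, and $EN/EN^*\to1$ because $N^*\ge K$.

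Finally, at levels $\alpha/\Delta,\beta/\Delta$ no stream stops before its statistic leaves $(-\log\Delta,\log\Delta)$. By the strong law of large numbers, this exit time divided by $\log\Delta$ converges a.s.\ to a positive constant. Fatou's lemma and $\log\Delta\sim\log\log K$ give the lower bound. \qed

\begin{thebibliography}{}
\bibitem[Barber and Cand\`es, 2015]{BC15} Barber, R.~F. and Cand\`es, E.~J. (2015). Controlling the false discovery rate via knockoffs. {\em Annals of Statistics}, 43:2055--2085.

\bibitem[Bartroff, 2018]{B18} Bartroff, J. (2018). Multiple hypothesis tests controlling generalized error rates for sequential data. {\em Statistica Sinica}, 28:363--398.

\bibitem[Bartroff and Song, 2020]{BS20} Bartroff, J. and Song, J. (2020). Sequential tests of multiple hypotheses controlling false discovery and nondiscovery rates. {\em Sequential Analysis}, 39:65--91. arXiv:1311.3350.

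\bibitem[Benjamini and Hochberg, 1995]{BH95} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. {\em Journal of the Royal Statistical Society, Series B}, 57:289--300.

\bibitem[Benjamini and Yekutieli, 2001]{BY01} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. {\em Annals of Statistics}, 29:1165--1188.

\bibitem[Blanchard and Roquain, 2008]{BR08} Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. {\em Electronic Journal of Statistics}, 2:963--992.

\bibitem[Guo and Rao, 2008]{GR08} Guo, W. and Rao, M.~B. (2008). On control of the false discovery rate under no assumption of dependency. {\em Journal of Statistical Planning and Inference}, 138:3176--3188.

\bibitem[Hankin and Bartroff, 2024]{HB24} Hankin, M. and Bartroff, J. (2024). Sequential FDR and pFDR control under arbitrary dependence, with application to pharmacovigilance database monitoring. arXiv:2406.01218.

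\bibitem[He and Bartroff, 2021]{HB21} He, X. and Bartroff, J. (2021). Asymptotically optimal sequential FDR and pFDR control with (or without) prior information on the number of signals. {\em Journal of Statistical Planning and Inference}, 210:87--99.

\bibitem[Jin and Cand\`es, 2023]{JC23} Jin, Y. and Cand\`es, E.~J. (2023). Selection by prediction with conformal $p$-values. {\em Journal of Machine Learning Research}, 24(244):1--41.

\bibitem[Kiefer and Wolfowitz, 1956]{KW56} Kiefer, J. and Wolfowitz, J. (1956). On the characteristics of the general queueing process, with applications to random walk. {\em Annals of Mathematical Statistics}, 27:147--161.

\bibitem[Leek et~al., 2012]{LTR12} Leek, J.~T., Taub, M.~A., and Rasgon, J.~L. (2012). A statistical approach to selecting and confirming validation targets in -omics experiments. {\em BMC Bioinformatics}, 13:150.

\bibitem[Lei and Fithian, 2018]{LF18} Lei, L. and Fithian, W. (2018). AdaPT: An interactive procedure for multiple testing with side information. {\em Journal of the Royal Statistical Society, Series B}, 80:649--679.

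\bibitem[Liu and Song, 2026]{LS26} Liu, J. and Song, Y. (2026). Sequential multiple testing: A second-order asymptotic analysis. arXiv:2603.04685.

\bibitem[Massart, 1990]{M90} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Annals of Probability}, 18:1269--1283.

\bibitem[Ramdas, 2026]{R26} Ramdas, A. (2026). Anchored multiple testing: A transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

\bibitem[Storey et~al., 2004]{STS04} Storey, J.~D., Taylor, J.~E., and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. {\em Journal of the Royal Statistical Society, Series B}, 66:187--205.

\bibitem[Tavyrikov et~al., 2026]{TGH26} Tavyrikov, Y., Goeman, J.~J., and de~Heide, R. (2026). E-processes in a common filtration: A dependence structure for merging p-values. arXiv:2612.26661.

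\bibitem[Wang et~al., 2025]{WDR25} Wang, H., Dandapanthula, S., and Ramdas, A. (2025). Anytime-valid FDR control with the stopped e-BH procedure. arXiv:2502.08539.

\bibitem[Xu and Ramdas, 2023]{XR23} Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

\bibitem[Xu et~al., 2021]{XWR21} Xu, Z., Wang, R., and Ramdas, A. (2021). A unified framework for bandit multiple testing. {\em Advances in Neural Information Processing Systems}, 34.

\bibitem[Xu et~al., 2025]{X25} Xu, Z., Wang, C., Wasserman, L., Roeder, K., and Ramdas, A. (2025). Active multiple testing with proxy p-values and e-values. arXiv:2502.05715.
\end{thebibliography}
\end{document}
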